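# Locality, Uniqueness and Learning of Ground States in Disordered Quantum Chains without a Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for learning ground states from few samples rest on the fact that a local observable depends only on nearby Hamiltonian parameters. This fact is usually derived from a spectral gap. We prove that in one dimension the gap can be replaced by arbitrarily weak, bounded disorder. For every qubit chain with interactions decaying as a power law with exponent $\alpha>2$, most observables conjugate to the random parameters are determined to any accuracy by the parameters within a constant distance, even if the distant parameters are chosen adversarially. These observables can be learned from a number of samples independent of the system size and of the temperature. We also prove that every such infinite chain, after a generic weak random perturbation, almost surely has exactly one ground state. The exponent is sharp: locality fails for every $1<\alpha<2$, including values at which disorder rounds first-order transitions.

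## 1 Introduction

Data about a quantum many-body system are expensive, so one would like to predict its properties at new parameter values from few examples. Huang et al. [1] proved that this is possible within a gapped phase. Later works reduced the number of samples to logarithmic [2, 3] and constant [4] in the number of qubits. Šmíd and Bondesan [5] treated power-law interactions with $\alpha>2D$ in dimension $D$, and obtained constant sample complexity for equivariant systems; see also [6].

These results assume a gap, or assume a clustering or locality property directly. Reference [5] asks whether gapless Hamiltonians and training across phases can be handled, and anticipates that the local dependence on parameters is lost without a gap. Nevertheless, its experiments learn the correlations of a random Heisenberg chain from a fixed number of samples, and that chain is understood to be gapless [7].

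For worst-case parameters the anticipation is correct. In a ferromagnetic Ising chain at zero field, one distant field determines every spin. We show that independent noise of any fixed strength removes such obstructions.

The closest earlier work concerns the Imry–Ma effect [8]. Aizenman and Wehr [9], and Aizenman, Greenblatt and Lebowitz [10] for quantum systems, proved that in low dimensions the *spatial average* of an observable conjugate to the disorder is the same in all equilibrium states. This does not determine the observable at a given site. Dario, Harel and Peled [11] made the classical result quantitative, and conjectured two sitewise versions for classical planar systems. Our Theorems 2.2 and 2.4 are the counterparts of those two statements for quantum chains. Uniqueness of the equilibrium state of a chain at positive temperature is classical [12]. At zero temperature, Roon and Schenker [13] constructed covariant ground states of ergodic systems. We know of no earlier uniqueness theorem for general weakly disordered quantum chains.

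Our contributions are the following.

- We prove **locality without a gap** for all weakly disordered chains with $\alpha>2$. The disorder is bounded, so the chain need not contain weak links or regions of strong field.
- We prove **almost sure uniqueness of the infinite-volume ground state** under generic weak disorder, without translation invariance.
- We obtain a **sample complexity independent of size and temperature**, with no assumption about phases.
- We show that **the threshold for locality is $\alpha=2$**, whereas the Imry–Ma threshold for the random-field Ising chain is $\alpha=3/2$ [9, 14].

### 1.1 Summary of main results

#### 1.1.1 Machine learning algorithm

We predict the generalised forces $F_a=\partial H/\partial x_a$. In the random Heisenberg chain these are the nearest-neighbour correlations. Any local observable becomes a force if its coefficient in $H$ is slightly random.

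As in smoothed analysis [15], the parameters are $x=x^0+\eta\xi$. Here $x^0$ has an arbitrary distribution, $\xi$ has independent uniform entries, and $\eta>0$ is fixed. The model discretises the parameters in an interval around the site and averages the training labels in each cell. This is least squares on one-hot features of the kind used in [2, 5].

#### 1.1.2 Theoretical guarantees

**Theorem 1.1** (Theorems 2.4, 2.5, 3.1 and 4.1, informal). *Let $\alpha>2$ and $\eta,\epsilon>0$.*

1. *There is an $R$, independent of the length, such that the parameters within distance $R$ of a site confine its ground state forces to intervals of mean width at most $\epsilon$. The mean is over the noise and the sites. For equivariant systems no average over sites is needed.*
2. *If every local Pauli operator has a weak independent random coefficient, the infinite chain almost surely has a unique ground state.*
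3. *The forces can be learned to mean squared error $\epsilon$ from a number of samples independent of length and temperature.*

*For every $1<\alpha<2$, statement 1 is false.*

The dependence on $\epsilon$ is poor. The number of samples in statement 3 is triply exponential in $1/(\eta\epsilon)$, and the radius in statement 1 is of tower type. The content of the theorem is its uniformity over all chains.

*Proof strategy.* There are two parts.

First, cutting out an interval costs bounded energy. The forces in it therefore form an approximate subgradient of one convex function, whatever the surroundings. Sliding paraboloids, as in the Alexandrov–Bakelman–Pucci method [16], shows that all approximate subgradients are close to each other with a probability independent of the length of the interval. A multiscale argument in the spirit of [11] then shows that any two environments give nearly the same forces at most sites.

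Second, an adversary could use a different environment for each site, and a quantum chain has no finite list of boundary conditions. We show that it has one approximately: a ground state nearly minimises the energy of an interval among states with the same marginal on a boundary layer of constant width. The proof combines recovery maps [17], whose use for gluing marginals appears in [18], with decorrelation by measurement, as in [19].

### 1.2 Outline of the paper

Section 2 proves locality and uniqueness. Section 3 derives the learning bounds, and Section 4 states the counterexample. Appendix A contains three technical lemmas, and Appendix B constructs the counterexample.

## 2 Quantum information bounds

### 2.1 Setup and notation

Let $\Lambda$ be a path or ring of $n$ sites, or $\mathbb Z$, with distance $d$. Each site $j$ carries a qubit and parameters $x_j\in[-1,1]^q$. The index $a$ labels scalar parameters. We write $a\in Q$ if its site lies in $Q$, and set $m_Q=q|Q|$. The Hamiltonian is
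$$H(x)=\sum_{I\subset\Lambda\text{ finite}}h_I(x_I),\qquad x_I=(x_j)_{j\in I},$$
where $h_I$ acts on $I$ and is twice continuously differentiable. Let $J_I$ bound the norms of $h_I$ and of its first and second partial derivatives. Our only assumption is
$$\sum_{I\ni i,j}J_I\le g\,(1+d(i,j))^{-\alpha}\qquad\text{for all }i,j,\text{ including }i=j.\tag{1}$$
Until Section 4 we take $\alpha>2$. This covers the Heisenberg, Rydberg and $\alpha=3$ Ising chains simulated in [5].

Put $\kappa=qg\sum_{r\in\mathbb Z}(1+|r|)^{-\alpha}$, and choose the unit of energy so that $g+\kappa\le1$. Define
$$\tau(\ell)=2g\sum_{r>\ell}r(1+r)^{-\alpha},\qquad b=\tau(0).$$
At most $2r$ pairs at distance $r$ straddle the boundary of an interval. Hence the terms containing a straddling pair at distance greater than $\ell$ have total norm at most $\tau(\ell)$, which tends to zero. All terms crossing the boundary have total norm at most $b$. Constants $C$ depend only on $\alpha$ and $q$.

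For $Q\subseteq\Lambda$ let $H_Q=\sum_{I\subseteq Q}h_I$. Fix $\beta\in(0,\infty]$. For finite $Q$ let
$$E_Q(x)=\min_\sigma\left[\sigma(H_Q(x))-S(\sigma)/\beta\right],$$
where $\sigma(O)=\operatorname{Tr}\sigma O$ and $S$ is the entropy. Let $f^Q_a(x)$ be the expectation of $\partial_aH_Q(x)$ in the Gibbs state of $H_Q(x)$, or in its limit when $\beta=\infty$. For finite $\Lambda$, the target of learning is $f_a=f_a^\Lambda$.

A *ground state* is a state with $\omega(A^\dagger[H,A])\ge0$ for all local $A$ [20]. For finite $\Lambda$ this means that it is supported on the lowest eigenspace. Summing over Kraus operators shows that no channel acting on finitely many sites lowers its energy.

Throughout this section $x=x^0+\eta\xi$, where $\eta\in(0,1]$, the entries of $x^0$ are fixed in $[-1+\eta,1-\eta]$, and those of $\xi$ are independent and uniform on $[-1,1]$.

### 2.2 Dependency of observables on Hamiltonian parameters

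By (1), for every state $\sigma$ the Hessian of $\sigma(H_Q(x))$ has norm at most $\kappa$. Thus $\frac\kappa2|x_Q|^2-\sigma(H_Q(x))$ is convex, with partial derivatives in $[-1,1]$. Taking a maximum over states shows that
$$\varphi_Q(x_Q)=\tfrac\kappa2|x_Q|^2-E_Q(x)$$
is convex and $1$-Lipschitz in each coordinate. The vector $p^Q(x)=\kappa x_Q-f^Q(x)$ is a subgradient.

A *$\lambda$-subgradient* of $\varphi$ at $x$ is a vector $u$ with entries in $[-1,1]$ such that
$$\varphi(z)\ge\varphi(x)+u\cdot(z-x)-\lambda\qquad\text{for all }z\text{ in the domain}.$$
A state $\sigma$ is *$\lambda$-optimal on an interval $Q$* if, for every subinterval $Q'\subseteq Q$,
$$\sigma(H_{Q'}(x))-S(\sigma_{Q'})/\beta\le E_{Q'}(x)+\lambda .$$
Let $\mathcal K_Q^\lambda(x)$ be the set of vectors whose restriction to every subinterval $Q'\subseteq Q$ is a $(\lambda+2qb)$-subgradient of $\varphi_{Q'}$ at $x_{Q'}$.

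**Lemma 2.1.** *Let $Q\subseteq\Lambda'\subseteq\Lambda$ and $x'_Q=x_Q$.*

1. *Ground states of $H_{\Lambda'}(x')$ when $\beta=\infty$, and its Gibbs state when $\beta$ and $\Lambda'$ are finite, are $2b$-optimal on $Q$.*
2. *If $\sigma$ is $\lambda$-optimal on $Q$, then $\big(\kappa x_a-\sigma(\partial_aH_{\Lambda'}(x'))\big)_{a\in Q}\in\mathcal K^\lambda_Q(x)$.*

*Proof.* For the first claim, replace the state on $Q'$ by a minimiser for $E_{Q'}$. This cannot lower the total free energy. The crossing terms change by at most $2b$, and entropy is subadditive.

For the second, the convex function $z\mapsto\frac\kappa2|z|^2-\sigma(H_{Q'}(z))+S(\sigma_{Q'})/\beta$ lies below $\varphi_{Q'}$ and is within $\lambda$ of it at $x_{Q'}$. Its gradient there is therefore a $\lambda$-subgradient. Replacing $H_{Q'}$ by $H_{\Lambda'}$ changes this gradient by at most $qb$ in $\ell_1$ norm, by (1). This adds at most $2qb$ to the slack. ∎

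Define
$$X_Q^\lambda(x)=\frac{1}{4m_Q}\max_{u,u'\in\mathcal K^\lambda_Q(x)}|u-u'|^2\in[0,1].$$
The set $\mathcal K_Q^\lambda(x)$ has closed graph, so $X_Q^\lambda$ is measurable. We set it to zero if the set is empty. It depends only on $x_Q$.

**Theorem 2.2.** *Let $\epsilon\in(0,1)$. If $|Q|\ge\exp\exp\big(C(1+\lambda)/(\eta\epsilon)\big)$, then $\mathbb E X^\lambda_Q\le\epsilon$. In particular, taking $\lambda=2b$, for finite $\Lambda$ and every $\beta\in(0,\infty]$,*
$$\mathbb E\sup_{x':\,x'_Q=x_Q}\ \frac1{m_Q}\sum_{a\in Q}|f_a(x')-f_a^Q(x)|^2\le4\epsilon .\tag{2}$$

*Proof.* Drop the superscript, and put $\delta=\epsilon/4$ and $\lambda'=(\lambda+2qb)/\eta$. Apply Lemma A.1 to $\xi\mapsto\varphi_Q(x^0+\eta\xi)/\eta$. It gives
$$\Pr(X_Q\le\delta)\ge c:=e^{-12\lambda'/\delta}\qquad\text{if }|Q|\ge r_0:=\lceil12\lambda'/\delta\rceil .$$

Let $M=\lceil\delta^{-2}\ln(2/c)\rceil$, and suppose such a $Q$ is divided into $M$ equal intervals $Q_i$. Vectors in $\mathcal K_Q$ restrict to vectors in $\mathcal K_{Q_i}$, so
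$$X_Q\le Y:=\frac1M\sum_iX_{Q_i}.$$
The summands are independent. Hoeffding's inequality gives $\Pr(Y\le\mathbb EY-\delta)\le c/2$. Hence, with probability at least $c/2$, both $X_Q\le\delta$ and $Y>\mathbb EY-\delta$. Since $Y-X_Q\ge0$ always, we obtain
$$(\mathbb EX_Q-2\delta)_+\le(1-c/2)\,(\mathbb EY-2\delta)_+ .$$

Iterate this $k=\lceil(2/c)\ln(1/\delta)\rceil$ times. Every interval of length $r=r_0M^k$ then has $\mathbb EX_Q\le3\delta$. An interval of length at least $r/\delta$ splits into such intervals and a remainder of relative size at most $\delta$, so it has $\mathbb EX_Q\le4\delta$. Finally, $\ln(r/\delta)\le\exp(C(1+\lambda)/(\eta\epsilon))$.

Equation (2) follows from Lemma 2.1 with $\Lambda'=\Lambda$ and $\Lambda'=Q$. ∎

### 2.3 Boundary conditions for quantum ground states

For the rest of this section $\beta=\infty$. Given a finite interval $Q$ and an integer $w$, put
$$W=\{j:1\le d(j,Q)\le w\},\qquad Q^+=Q\cup W .$$
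The next statement involves no disorder.

**Proposition 2.3.** *For every $\epsilon>0$ there are $w$ and $\gamma>0$, depending only on $\epsilon$ and $\alpha$, with the following property. If $\omega$ is a ground state of $H$ and $\sigma$ is any state on $Q^+$ with $\|\sigma_W-\omega_W\|_1\le\gamma$, then*
$$\omega(H_{Q^+})\le\sigma(H_{Q^+})+\epsilon .$$

*Proof.* We construct a channel that inserts the interior of $\sigma$ into $\omega$ at small cost.

Fix an integer $\ell$ and $\zeta\in(0,1)$. Take $w$ from Lemma A.3, and let $\gamma\le\zeta/3$. Divide $W$ into $w$ layers according to the distance from $Q$, ordered from the outside inwards. Each has at most two qubits.

Lemma A.3, applied to $\omega_W$, gives consecutive blocks of layers $A,B,C,B',A'$, a measurement on $C$, and a channel $\mathcal R$ from $BB'$ to $BCB'$. Write $U=AB$, $V=B'A'$ and $G=BCB'$. Let $Z$ consist of $A'$ and everything further inside, including $Q$. Both $Z$ and $G\cup Z$ are intervals.

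Let $\pi,\pi'$ be the laws of the measurement outcome in $\omega,\sigma$, and let $\omega^o,\sigma^o$ be the conditional states. Put $K=H_G-E_G\ge0$, and let $\Pi$ be its spectral projector onto $[0,\zeta^{-2/3}]$. Apply the following channel on $G\cup Z$ to $\omega$.

1. Measure $C$, obtaining $o$. Draw $o'$ given $o$ from a maximal coupling of $\pi$ and $\pi'$.
2. Discard $C$, $B'$ and $Z$. Prepare $\sigma^{o'}$ on $B'\cup Z$.
3. Apply $\mathcal R$.
4. Measure $\{\Pi,1-\Pi\}$. On the second outcome, replace the state on $G$ by a ground state of $H_G$.

Since $o'$ has law $\pi'$ and the last two steps act on $G$, the final marginal on $Z$ is exactly $\sigma_Z$.

*The state at the joint.* After step 2, the marginal on $UV$ is $\mathbb E[\omega_U^o\otimes\sigma_V^{o'}]$. Its distance in trace norm from $\sum_o\pi_o\,\omega^o_U\otimes\omega^o_V$ is at most
$$2\Pr(o\ne o')+\sum_o\min(\pi_o,\pi'_o)\,\|\sigma_V^o-\omega_V^o\|_1\le3\gamma .$$
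Here we used $\|\pi-\pi'\|_1\le\gamma$ and $\sum_o\|\pi'_o\sigma_V^o-\pi_o\omega_V^o\|_1\le\gamma$. By Lemma A.3, the state $\chi$ after step 3 therefore satisfies
$$\|\chi_{AGA'}-\omega_{AGA'}\|_1\le2\zeta+3\gamma\le3\zeta .$$

*The energy at the joint.* Step 4 is needed because $|G|$ is much larger than $1/\zeta$. The terms crossing the boundary of $G$ have total norm at most $2b$. Since resetting $G$ cannot lower the energy of $\omega$, we have $\omega(K)\le4b$. Thus
$$\chi(1-\Pi)\le4b\zeta^{2/3}+3\zeta .$$
Using $\|\chi-\Pi\chi\Pi\|_1\le2\sqrt{\chi(1-\Pi)}$, step 4 changes the state by $O(\zeta^{1/3})$. The final expectation of $K$ is
$$\chi(K\Pi)\le\omega(K)+3\zeta^{1/3}.$$
Consequently, the terms that meet $G$ and lie in $AGA'$ gain at most $O(\zeta^{1/3})$ in total energy, with a constant depending only on $\alpha$.

*The other terms.* Terms disjoint from $G\cup Z$ do not change, and terms inside $Z$ take their values in $\sigma$. Every remaining term contains a pair at distance greater than $\ell$ that straddles the boundary of $Z$ or of $G\cup Z$. These have total norm at most $2\tau(\ell)$. The channel cannot lower the energy, so
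$$\omega(H_Z)\le\sigma(H_Z)+O(\zeta^{1/3})+4\tau(\ell).$$

A term of $H_{Q^+}-H_Z$ either lies in $W$ or joins $Q$ to the complement of $Z$. These two classes have total norm at most $2w$ and $\tau(\ell)$ respectively. Hence
$$\omega(H_{Q^+})-\sigma(H_{Q^+})\le O(\zeta^{1/3})+6\tau(\ell)+2w\gamma .$$
Choose $\ell$ and $\zeta$ first, which fixes $w$, and then choose $\gamma$. ∎

### 2.4 Approximation of individual observables

We can now move the supremum in (2) inside the sum.

**Theorem 2.4.** *For all $\epsilon,\eta\in(0,1]$ there are $w$ and $R$, depending only on $\epsilon,\eta,\alpha,q$, such that the following holds for every finite interval with $|Q|\ge R$. There are measurable functions $\Delta_a(x_{Q^+})\in[0,2]$, for $a\in Q$, with*
$$\frac1{m_Q}\sum_{a\in Q}\mathbb E\Delta_a\le\epsilon,$$
*such that, almost surely, every $x'$ agreeing with $x$ on $Q^+$ and every ground state $\omega$ of $H(x')$ satisfy*
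$$|\omega(F_a(x'))-f_a^Q(x)|\le\Delta_a(x_{Q^+}).$$

*Proof.* Take $w,\gamma$ from Proposition 2.3 with accuracy $\epsilon_1=\eta\epsilon^2/64$. Let $\Theta$ be a $\gamma/2$-net of the states on $W$. Its size is bounded independently of $Q$. Fix $x_W$, and for $\theta\in\Theta$ define the convex function
$$\varphi^\theta(x_Q)=\max\left\{\tfrac\kappa2|x_Q|^2-\sigma(H_{Q^+}(x)):\ \|\sigma_W-\theta\|_1\le\gamma/2\right\}.$$

A maximiser $\sigma$ gives a subgradient $p^\theta_a=\kappa x_a-\sigma(\partial_aH_{Q^+})$, which equals the gradient almost everywhere. Resetting a subinterval of $Q$ preserves the constraint, so $\sigma$ is $2b$-optimal on $Q$. Both $p^\theta$ and $p^Q$ thus lie in $\mathcal K_Q^{2b}(x)$, and
$$\frac1{m_Q}\sum_{a\in Q}\mathbb E|p^\theta_a-p_a^Q|\le2\sqrt{\mathbb EX_Q^{2b}} .$$

Given $x'$ and $\omega$, choose $\theta$ within $\gamma/2$ of $\omega_W$. Then $\omega_{Q^+}$ is admissible for $\varphi^\theta$, and by Proposition 2.3 it attains the maximum up to $\epsilon_1$. So $(\kappa x_a-\omega(\partial_aH_{Q^+}))_{a\in Q}$ is an $\epsilon_1$-subgradient of $\varphi^\theta$ at $x_Q$.

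Lemma A.2 now bounds $|\omega(\partial_aH_{Q^+})-f_a^Q(x)|$ by a function that does not depend on $\omega$ or $x'$. Add to it the number $\sup_{x'}\|\partial_a(H-H_{Q^+})\|$, whose sum over $a\in Q$ is at most $qb$, and truncate at $2$. The resulting functions obey
$$\frac1{m_Q}\sum_{a\in Q}\mathbb E\Delta_a\le\frac\epsilon2+4|\Theta|\sqrt{\mathbb EX_Q^{2b}}+\frac b{|Q|}.$$
By Theorem 2.2 this is at most $\epsilon$ for large $|Q|$. ∎

Both the restriction to forces and the average over sites are necessary in this generality. A chain may contain a ferromagnetic subchain without noise, which carries a distant bit to one exceptional site.

### 2.5 Uniqueness of the ground state

When all local operators are perturbed, both restrictions disappear. The *width* $w(P)$ of a nontrivial Pauli string is the length of the smallest interval containing its support.

**Theorem 2.5.** *Let $H^0$ be any Hamiltonian on $\mathbb Z$ satisfying (1) with $\alpha>2$, and let $0<c_w\le8^{-w}$ be arbitrary. Let $\xi_P$ be independent and uniform on $[-1,1]$. Then*
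$$H=H^0+\sum_Pc_{w(P)}\,\xi_P\,P$$
*almost surely has exactly one ground state.*

*Proof.* Ground states exist by compactness, and $H$ satisfies (1) uniformly in $\xi$.

For fixed $w$, regard the coefficients of strings of width at most $w$ as parameters attached to their leftmost sites, and condition on the others. After rescaling the energy, Theorem 2.2 applies. By Fatou's lemma, almost surely, for all positive integers $w$ and $\lambda$,
$$\liminf_{r\to\infty}X^\lambda_{[r,2r]}=\liminf_{r\to\infty}X^\lambda_{[-2r,-r]}=0.\tag{3}$$
Changing one coefficient does not affect this event.

The forces are nonzero multiples of the Pauli strings, so averaging over windows gives the following consequence of (3). Suppose finitely many states are $\lambda$-optimal on all intervals far enough to the right. Then there are windows of length $w$, arbitrarily far to the right, on which their marginals are arbitrarily close. The same holds on the left.

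Fix a string $P$ and all coefficients except $\xi_P$, so that (3) holds. Let $\omega,\omega'$ be ground states for $\xi_P=t$ and $\xi_P=t'>t$. Given $\epsilon$, take $w,\gamma$ from Proposition 2.3.

Choose a window $W_R$ to the right of $P$ with $\|\omega_{W_R}-\omega'_{W_R}\|_1\le\gamma/3$. Measure it with the Pauli measurement of (6) below. Conditioning either state on an outcome of probability $\pi_o>0$ gives a state that is $(2b/\pi_o)$-optimal on intervals far to the left, because $H_{Q'}-E_{Q'}\ge0$.

There are finitely many such conditional states. So there is a window $W_L$ to the left of $P$ on which all of them lie within $3^{-w}\gamma/3$ of one state $\varrho$. The inversion formula (6) on $W_R$ gives
$$\|\omega_{W_LW_R}-\varrho\otimes\omega_{W_R}\|_1\le\gamma/3,$$
and likewise for $\omega'$. Hence $\|\omega_{W_LW_R}-\omega'_{W_LW_R}\|_1\le\gamma$.

Let $Q$ be the interval between the windows. Apply Proposition 2.3 to each of the two ground states, with the other as $\sigma$, and add the inequalities:
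$$(t'-t)\,c_{w(P)}\,\big(\omega'(P)-\omega(P)\big)\le2\epsilon .$$
Since $\epsilon$ is arbitrary, $\omega'(P)\le\omega(P)$.

The ground state expectations of $P$ at a given $t$ form an interval. We have shown that these intervals have disjoint interiors for distinct $t$. So all but countably many are single points.

The set of pairs consisting of coefficients and a ground state is compact, so the length of this interval is a measurable function of the coefficients. By Fubini's theorem, all ground states almost surely agree on $P$. There are countably many strings, and they determine the state. ∎

In particular, finite-volume ground states converge locally to the same limit for all boundary conditions, including ones that depend on the disorder.

## 3 Machine learning model and sample complexity bounds

### 3.1 Generalisation bounds

Let $\Lambda$ be finite. Call a distribution *$\eta$-smoothed* if it is the law of $x^0+\eta\xi$ as above, where $x^0$ may now be random and independent of $\xi$. The entries of $x^0$ may have arbitrary long-range correlations.

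The data are $N$ independent pairs $(x^{(i)},y^{(i)})$ with
$$\mathbb E[y_a\mid x]=f_a(x),\qquad\mathbb E[y_a^2\mid x]\le v,\qquad v\ge1 .$$
For forces with bounded support, one randomised Pauli measurement of each state [21] supplies all labels, with $v=O(1)$.

Divide $\Lambda$ into intervals with lengths in $[R,2R)$, using a single block if $n<2R$. For each interval $Q$, divide $[-1,1]^{m_Q}$ into cells of side at most $\mu$. For $a\in Q$, let $\hat f_a(x)$ be the mean of $y_a^{(i)}$ over the samples for which $x_Q^{(i)}$ lies in the cell of $x_Q$. Set it to zero if there are none.

**Theorem 3.1.** *Let $\epsilon\in(0,1)$. There are $R$ and $\mu$, depending only on $\epsilon,\eta,\alpha,q$, such that for every $n$, every $\beta\in(0,\infty]$ and every $\eta$-smoothed distribution,*
$$N\ge v\,\exp\exp\exp\big(C/(\eta\epsilon)\big)\qquad\text{implies}\qquad\mathbb E\,\frac1{qn}\sum_a|\hat f_a(x)-f_a(x)|^2\le\epsilon .$$
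*The expectation is over the data and an independent test point.*

*Proof.* Condition on $x^0$. By (2), we can choose $R\le\exp\exp(C/(\eta\epsilon))$ so that the mean squared difference between $f_a$ and $f_a^Q$ is at most $\epsilon/8$. For a single block it is zero.

Let $\bar x$ be the centre of the cell of $x_Q$. The Lipschitz bound shows that $p^Q(\bar x)$ is an $m_Q\mu$-subgradient of $\varphi_Q$ at $x_Q$. Lemma A.2, applied to the single function $\varphi_Q$, gives
$$\mathbb E|f_a^Q(x)-f_a^Q(\bar x)|\le4\sqrt{m_Q\mu/\eta}+\mu.\tag{4}$$
Take $\mu=\eta\epsilon^2/(CR)$. Then $f_a^Q(\bar x)$, which is constant on cells, approximates $f_a$ with mean squared error at most $\epsilon/2$, on average over $a$. This bound survives averaging over $x^0$. The conditional mean $\bar f_a$ of $f_a$ on each cell does at least as well.

A cell of probability $\pi$ receives a binomial number $N'$ of samples. Its contribution to $\mathbb E|\hat f_a-\bar f_a|^2$ is at most
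$$\pi\,\mathbb E\left[\frac v{N'}\mathbf 1(N'>0)+\mathbf 1(N'=0)\right]\le\frac{3v}N .$$
There are at most $\mathcal N=\lceil2/\mu\rceil^{2qR}$ cells. The approximation and estimation errors are orthogonal, so $N\ge6v\mathcal N/\epsilon$ suffices. ∎

### 3.2 Single observables from equivariance

A family on a ring is *equivariant* [5] if translating the qubits and the parameters together permutes its terms.

**Corollary 3.2.** *Let the family be equivariant, let $\beta=\infty$, and let $x^0$ be fixed and the same at every site. For each $\epsilon>0$ there are $R'$ and $N$, independent of $n$, such that a model trained on $N$ labels of a single force $F_a$ satisfies*
$$\mathbb E\sup_{x',\,\omega}|\hat f_a(x)-\omega(F_a(x'))|^2\le\epsilon$$
*whenever $n>2R'$. The supremum is over all $x'$ agreeing with $x$ within distance $R'$ of the site of $a$, and all ground states $\omega$ of $H(x')$. The translated model has the same guarantee at every other site.*

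*Proof.* Apply Theorem 2.4 with accuracy $\epsilon'$. Some site of $Q$ has $\mathbb E\Delta_a\le q\epsilon'$ for all its parameters. By equivariance we may translate $Q$ so that this is the given site.

Take $R'=R+w$, and use cell averages over the parameters within distance $R'$ of that site. These include $x_{Q^+}$. Equation (4) and the last step of the preceding proof make $\mathbb E|\hat f_a-f_a|^2$ at most $C\epsilon'$ with $N$ independent of $n$. Finally, $|f_a(x)-\omega(F_a(x'))|\le2\Delta_a$. Choose $\epsilon'$ small enough. ∎

For the periodic Heisenberg chain, this is the task in the experiment of [5]: train on one bond and predict all bonds.

## 4 Failure of the local approximation for $\alpha<2$

**Theorem 4.1.** *For every $\alpha\in(1,2)$ there are $c>0$ and arbitrarily long classical Ising chains with two-body interactions, satisfying (1) with $q=1$ and a fixed $g$, with the following property. For $x$ uniform on $[-1,1]^n$, there is a radius $R_n=n^{1-o(1)}$ such that any functions $\hat f_j$ of the parameters within distance $R_n$ of $j$ have*
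$$\frac1n\sum_j\mathbb E|\hat f_j(x)-f_j(x)|^2\ge c\qquad(\beta=\infty).$$

Appendix B builds a hierarchy of error-correcting codes. Each block has many distant configurations of nearly equal energy, so a weak coupling to the next level can select among them. The required coupling grows as an arbitrarily small power of the block length, which any $\alpha<2$ can supply. The construction draws on the random energy model [22] and its relation to codes [23].

## 5 Conclusions and outlook

For quantum chains with $\alpha>2$, weak disorder gives the locality needed for learning, and generic weak disorder gives a unique ground state. For $1<\alpha<2$ it does not give locality in general.

We have not settled the endpoint $\alpha=2$. Our bounds are also far too weak in $\epsilon$ to account for the small sample sizes seen in practice, and it would be valuable to know whether a polynomial radius suffices for finite-range chains. Finally, the counterexample uses spins whose couplings carry no noise. It leaves open whether Theorem 2.5, where every coupling is random, extends below $\alpha=2$.

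## Appendix A. Technical lemmas

### A.1 Approximate subgradients

**Lemma A.1.** *Let $\varphi$ be convex on $[-1,1]^m$ and $1$-Lipschitz in each coordinate. Let $\lambda,\delta>0$ and $m\ge12\lambda/\delta$. At a uniformly random point, with probability at least $e^{-12\lambda/\delta}$, all pairs of $\lambda$-subgradients satisfy $|u-u'|^2\le4\delta m$.*

*Proof.* Put $s=2\lambda/(\delta m)\le1/6$. For each $v\in[-1+3s,1-3s]^m$, maximise $\varphi(z)-|z-v|^2/(2s)$ over the cube. Let $\Gamma$ be the compact set of all maximisers.

A maximiser has $|z_a-v_a|\le s$, since otherwise moving $z_a$ towards $v_a$ increases the objective. Thus $z\in[-1+2s,1-2s]^m$, and $p=(z-v)/s$ has entries in $[-1,1]$. Maximality says that
$$\varphi(z')\le\varphi(z)+p\cdot(z'-z)+|z'-z|^2/(2s).$$
If $u$ is a $\lambda_1$-subgradient at $z$, test both inequalities at $z'=z+s(u-p)$, which lies in the cube. This gives
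$$\tfrac s2|u-p|^2\le\lambda_1.\tag{5}$$
With $\lambda_1=\lambda$, the desired conclusion holds on $\Gamma$. With $\lambda_1=0$, we see that $p=p(z)$ is the unique subgradient at $z$.

Take $z,z'\in\Gamma$ with subgradients $p,p'$. Then $p'$ is a $\lambda_1$-subgradient at $z$ for $\lambda_1=\varphi(z)-\varphi(z')-p'\cdot(z-z')$. Adding (5) to its counterpart with $z,z'$ exchanged yields
$$s|p-p'|^2\le(p-p')\cdot(z-z').$$
Expanding the square shows that $z\mapsto z-sp(z)$ is $1$-Lipschitz on $\Gamma$. Its image is $[-1+3s,1-3s]^m$, and a $1$-Lipschitz map cannot increase volume. So $\Gamma$ has probability at least $(1-3s)^m\ge e^{-6sm}=e^{-12\lambda/\delta}$. ∎

The next lemma is a convex variant of the isolation lemma [24].

**Lemma A.2.** *Let $x$ be uniform on a cube of side $2\eta$. Let $\varphi$ and finitely many $\varphi^\theta$ be convex there, with subgradient fields $p,p^\theta$ whose entries lie in $[-1,1]$. For each coordinate $a$ and $\lambda>0$ there is a function $\Delta_a$ with*
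$$\mathbb E\Delta_a\le4\sqrt{\lambda/\eta}+2\sum_\theta\mathbb E|p_a^\theta-p_a|,$$
*such that $|u_a-p_a(x)|\le\Delta_a(x)$ for every $\lambda$-subgradient $u$ of any $\varphi^\theta$ at $x$.*

*Proof.* Put $t=\sqrt{\lambda\eta}/2$. If $t>\eta$, take $\Delta_a=2$. Otherwise let $x^\pm=x\pm te_a$ and $r=\sum_\theta|p_a^\theta-p_a|$. When both $x^\pm$ lie in the cube, the subgradient inequalities give
$$p_a^\theta(x^-)-\lambda/t\le u_a\le p_a^\theta(x^+)+\lambda/t,\qquad p_a(x^-)\le p_a(x)\le p_a(x^+).$$
There we set
$$\Delta_a=p_a(x^+)-p_a(x^-)+r(x^+)+r(x^-)+\lambda/t .$$
On the remaining set, of probability $t/\eta$, we set $\Delta_a=2$. The integral of the first difference over $x_a$ telescopes and contributes at most $2t/\eta$. Hence $\mathbb E\Delta_a\le4t/\eta+\lambda/t+2\mathbb Er$. ∎

### A.2 Splitting a state on a chain

We use two standard facts, with entropies in bits.

First, measure each of $k$ qubits in a random Pauli basis [21]. The outcomes $o$ are strings of Pauli eigenstates, with effects $M_o=\bigotimes_i\frac13|o_i\rangle\langle o_i|$. Every operator satisfies
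$$O=\sum_o\operatorname{Tr}(M_oO)\,D_o,\qquad D_o=\bigotimes_i\big(3|o_i\rangle\langle o_i|-1\big),\qquad\|D_o\|_1=3^k.\tag{6}$$

Second, by the theorem of Fawzi and Renner [17], for every finite-dimensional state $\rho_{XYZ}$ there is a channel $\mathcal R$ from $Y$ to $YZ$ with
$$\|\mathcal R(\rho_{XY})-\rho_{XYZ}\|_1\le2\sqrt{I(X:Z|Y)}.\tag{7}$$

**Lemma A.3.** *For every integer $\ell\ge1$ and $\zeta>0$ there is a $w$ with the following property. For any state $\rho$ on a row of $w$ layers, each of at most two qubits, there are consecutive blocks $A,B,C,B',A'$, a measurement on $C$ with outcome law $\pi$, and a channel $\mathcal R$ from $BB'$ to $BCB'$, such that*
$$\|\mathcal R(\rho_{UV})-\rho_{UCV}\|_1\le\zeta,\qquad\Big\|\rho_{UV}-\sum_o\pi_o\,\rho^o_U\otimes\rho^o_V\Big\|_1\le\zeta .$$
*Here $U=AB$ and $V=B'A'$. The blocks $A,A'$ have $\ell$ layers, and $B,B'$ have at least $\ell$.*

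*Proof.* Let $J=\lceil128\ell/\zeta^2\rceil$ and $k_1=\ell$. Define
$$u_i=\ell+k_i,\qquad T_i=\lceil48u_i3^{8u_i}/\zeta^2\rceil,\qquad k_{i+1}=\ell+2k_i+T_iu_i,$$
and take $w=4(k_{J+1}+\ell)$.

For the purpose of averaging, arrange the layers in a cycle. Let $\bar S(k)$ be the mean entropy of $k$ consecutive layers. Then $s(k)=\bar S(k+\ell)-\bar S(k)$ is the mean entropy of $\ell$ layers conditional on the $k$ layers after them, and also conditional on the $k$ layers before them. It lies in $[-2\ell,2\ell]$ and is nonincreasing by strong subadditivity. So some $i\le J$ has
$$s(k_i)-s(k_{i+1})\le4\ell/J .$$

Give $B$ and $B'$ length $k_i$. Give $C$ length $tu_i$, with $t$ uniform in $\{1,\dots,T_i\}$, and start $A$ at a uniform position. The chain rule and strong subadditivity give
$$I(AA':C|BB')\le S(A|B)-S(A|BCB')+S(A'|B')-S(A'|ABCB').$$
The right side has mean at most $2(s(k_i)-s(k_{i+1}))\le8\ell/J$.

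Now apply the measurement of (6) to all qubits, and denote the outcomes by $Y$. For a fixed starting position, increasing $t$ by one replaces $C$ by $CV$. The classical chain rule therefore gives
$$\sum_{t=1}^{T_i}I(Y_U:Y_V|Y_C)\le S(Y_U)\le6u_i .$$

The blocks wrap around the end of the row with probability at most $1/4$. By Markov's inequality, some placement that does not wrap has
$$I(AA':C|BB')\le32\ell/J,\qquad I(Y_U:Y_V|Y_C)\le24u_i/T_i .$$
The first claim follows from (7). For the second, $UV$ has at most $4u_i$ qubits, so Pinsker's inequality and (6) give
$$\sum_o\pi_o\|\rho_{UV}^o-\rho^o_U\otimes\rho_V^o\|_1\le3^{4u_i}\sqrt{48u_i/T_i}\le\zeta.\qquad∎$$

## Appendix B. Proof of Theorem 4.1

### B.1 A model on a tree

Choose an integer $P$ with $P(2-\alpha)>3$, and a large constant $k_0$. For $k\ge0$ put
$$a_k=k+k_0,\quad\epsilon_k=2^{-a_k},\quad M_k=2^{Pa_k},\quad s_k=a_k+4,\quad T_k=2^{2a_k+5},\quad J_k=\epsilon_k^2M_k .$$
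Let $B_0=4s_0$ and $B_k=\epsilon_k^{-3}B_{k-1}$.

Take a rooted tree with leaves at level $0$ and root at level $K$. A node at level $k\ge1$ has $M_k$ children. Such a node $v$ draws $i_v$ uniformly from $\{1,\dots,J_k\}$. It has a state $u_v\in\mathbb F_2^{s_k+t_v}$, where $2^{t_v}=T_k^{2i_v}$. A leaf has a state in $\mathbb F_2^{s_0}$. The first $s_k$ bits of a state are its *label* $z_v$.

For each child $c$ of $v$, draw an independent uniform affine map $\pi_c$ from the states of $v$ to the labels of $c$. The energy is
$$\sum_{\text{leaf bits }j}x_j\sigma_j+\sum_{c\ne\text{root}}B_{\operatorname{level}(c)}\,\mathbf 1\big(z_c\ne\pi_c(u_{\operatorname{parent}(c)})\big),$$
where $\sigma_j=\pm1$ encodes the leaf bit $j$. Almost surely all minimisers have the same leaf bits. For large $k_0$ we have $s_k+t_v\le\epsilon_kM_k/2$.

Let $e_v(z)$ be the least energy of the subtree of $v$ given the label $z$. Call a level-$k$ node *flat* if $\max e_v-\min e_v<B_k$. Leaves are flat. In any minimiser, a flat non-root node has $z_v=\pi_v(u_{\operatorname{parent}(v)})$, since otherwise changing its subtree lowers the energy.

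Call $v$ *separating* if any two distinct states have equal images under $\pi_c$ for at most $\epsilon_kM_k$ children.

**Lemma B.1.** *A node at level $k\ge1$ is flat with probability at least $1-2\epsilon_k$, and separating with probability at least $1-\epsilon_k$.*

*Proof.* Drop the index $k$ on $M,J,T,\epsilon$, and condition on the subtrees of the children. Put $\bar e_c=\min(e_c,\min e_c+B_{k-1})$. Then $e_v(z)$ is the minimum of
$$\Sigma(u)=\sum_c\bar e_c(\pi_c(u))$$
over the $T^{2i_v}$ states with label $z$. Given $i_v$, the variables $\Sigma(u)$ are pairwise independent. Their common law does not depend on $i_v$. It is that of a sum of $M$ independent variables, each of range at most $B_{k-1}$.

Let $r_i=\min\{r:\Pr(\Sigma\le r)\ge T^{1-2i}\}$. Fix $i_v=i$ and a label $z$. Chebyshev's inequality gives $\Pr(e_v(z)>r_i)\le1/T$, and a union bound gives $\Pr(e_v(z)<r_{i+1})\le1/T$. Thus all values of $e_v$ lie in $[r_{i+1},r_i]$, except with probability $2^{s_k+1}/T=\epsilon$.

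Hoeffding's inequality gives $r_1-r_{J+1}\le2B_{k-1}\sqrt{MJ\ln T}$. Since $i_v$ is uniform,
$$\Pr(r_{i_v}-r_{i_v+1}\ge B_k)\le\frac{2B_{k-1}}{B_k}\sqrt{\frac{M\ln T}J}=2\epsilon^2\sqrt{\ln T}\le\epsilon .$$

For separation, a fixed nonzero difference of states is annihilated by the linear parts of the $\pi_c$ independently, each with probability $2^{-s_{k-1}}=\epsilon/8$. The probability of at least $\epsilon M$ such events is at most $(e/8)^{\epsilon M}\le2^{-\epsilon M}$. There are at most $2^{\epsilon M/2}$ differences, and $2^{-\epsilon M/2}\le\epsilon$. ∎

### B.2 Dependence on distant parameters

Fix the maps, and let $u$ be the root state of a uniformly chosen minimiser. We claim that $u$ is uniform. Any shift of the root state can be propagated to the labels below it through the linear parts of the maps. Changing the signs of the $x_j$ at the shifted leaf bits then preserves both the energy and the law of $x$.

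For a child $c$ of the root, let $x_{(c)}$ denote the fields in its subtree. These are independent, so
$$\sum_cI(u:x_{(c)})\le S(u)\le\epsilon_KM_K/2 .$$
Choose $c$ uniformly. Obtain $x'$ by resampling all fields outside its subtree, and let $u'$ be the root state of an independently chosen minimiser for $x'$. Given $x_{(c)}$, the states $u,u'$ are independent with the same law. By Pinsker's inequality, their joint law is on average within total variation $\sqrt{\epsilon_K}$ of that of two independent uniform states. Averaging also over the maps,
$$\Pr(\pi_c(u)=\pi_c(u'))\le\sqrt{\epsilon_K}+\epsilon_K .$$

Follow a uniformly random path from $c$ to a leaf. Flatness along it is the same for $x$ and $x'$. At a flat node, different prescribed labels force different states. At a separating node of level $k$, different states prescribe different labels to the next node with probability at least $1-\epsilon_k$. By Lemma B.1, the two minimisers differ at the leaf with probability at least
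$$1-\sqrt{\epsilon_K}-4\sum_{k\ge1}\epsilon_k\ge\tfrac12 .$$
So the mean over leaf bits of $\mathbb E\operatorname{Var}(\sigma_j\mid x_{(c)})=2\Pr(\sigma_j\ne\sigma_j')$ is at least $1/s_0$, where $c$ is the child of the root above $j$. Fix integers $i_v$ and maps for which this bound holds.

### B.3 Embedding in a chain

*Reduction to two-body terms.* Compute each indicator in the energy by a NAND circuit. For a gate with inputs $y_1,y_2$ and output $1-z$, the polynomial
$$y_1y_2-2y_1z-2y_2z+3z$$
is zero if the gate is correct and at least one otherwise. Replace an indicator of weight $B_k$ by $B_k$ times the output bit, plus $2B_k$ times the sum of these polynomials. Minimising over the gate bits recovers the original energy.

Assign the gate bits to the child node. Each level-$k$ node now has at most $n_k=2^{Ca_k}$ bits. Up to a constant, the non-random part of the energy is
$$\sum_{\mu<\nu} c_{\mu\nu}\sigma_\mu\sigma_\nu+\sum_\mu c_\mu\sigma_\mu .$$
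It couples only bits in the same node, or in a parent and a child. Each level-$k$ bit satisfies $|c_\mu|+\sum_\nu|c_{\mu\nu}|\le\Omega_k:=2^{Ca_k}B_k$.

*Placement.* Give the level-$k$ nodes nested intervals of length $L_k=L_0M_1\cdots M_k$, where $L_0$ is a large power of two, and let $n=L_K$. Represent each level-$k$ bit by its own cloud of
$$W_k=\lfloor2^{-k-1}L_k/n_k\rfloor\ge1$$
sites in its interval. Use only sites divisible by $2^k$ and not by $2^{k+1}$, so that all clouds are disjoint.

Spread each coefficient $c_{\mu\nu}$ evenly over the pairs of sites in the two clouds, and each $c_\mu$ evenly over its cloud. Join every pair within a cloud by a ferromagnetic bond of strength $4\Omega_k/W_k^2$. Flipping a minority of $r\le W_k/2$ spins lowers the energy of these bonds by at least $4\Omega_kr/W_k$. It raises the other non-random terms by at most $2\Omega_kr/W_k$.

Place the field $x_jZ_j$ on one site of the cloud of each leaf bit, and increase the bonds within these clouds by $2$. Then all clouds are aligned in every ground state, and the ground states reproduce the minimisers of the tree model. Unused sites carry no terms.

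*Decay.* The additional level-$0$ bonds and the random fields have bounded strength and range. Any other coupling whose lower level is $k$ has strength at most $2^{Ca_k}B_k/L_k^2$ and range at most $L_{k+1}\le2^{Ca_k}L_k$. The other one-body terms are at most $2^{Ca_k}B_k/L_k$. So (1) holds uniformly in $K$ provided that $2^{Ca_k}B_kL_k^{\alpha-2}$ is bounded. Its binary logarithm is
$$Ca_k+\big(3-P(2-\alpha)\big)\sum_{i=1}^ka_i+O(1),$$
which tends to $-\infty$. Rescaling the unit of energy multiplies the forces by a constant.

Finally, the random fields occupy a fixed fraction $s_0/L_0$ of the sites. Take $R_n=L_{K-1}/(8s_0)=n^{1-o(1)}$. For large $K$, all but a fraction $1/(2s_0)$ of these sites have their $R_n$-neighbourhood inside their level-$(K-1)$ interval. At such a site, the mean squared error of any local predictor of $\sigma_j$ is at least $\mathbb E\operatorname{Var}(\sigma_j\mid x_{(c)})$. Section B.2 now gives the theorem. ∎

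## References

1. H.-Y. Huang, R. Kueng, G. Torlai, V. V. Albert and J. Preskill, "Provably efficient machine learning for quantum many-body problems", Science 377 (2022).
2. L. Lewis, H.-Y. Huang, V. T. Tran, S. Lehner, R. Kueng and J. Preskill, "Improved machine learning algorithm for predicting ground state properties", Nat. Commun. 15, 895 (2024).
3. E. Onorati, C. Rouzé, D. Stilck França and J. D. Watson, "Efficient learning of ground & thermal states within phases of matter", arXiv:2301.12946.
4. M. Wanner, L. Lewis, C. Bhattacharyya, D. Dubhashi and A. Gheorghiu, "Predicting ground state properties: constant sample complexity and deep learning algorithms", arXiv:2405.18489.
5. Š. Šmíd and R. Bondesan, "Efficient learning of long-range and equivariant quantum systems", arXiv:2312.17019.
6. Š. Šmíd and R. Bondesan, "Accurate learning of equivariant quantum systems from a single ground state", arXiv:2405.12309.
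7. D. S. Fisher, "Random antiferromagnetic quantum spin chains", Phys. Rev. B 50, 3799 (1994).
8. Y. Imry and S.-k. Ma, "Random-field instability of the ordered state of continuous symmetry", Phys. Rev. Lett. 35, 1399 (1975).
9. M. Aizenman and J. Wehr, "Rounding effects of quenched randomness on first-order phase transitions", Commun. Math. Phys. 130, 489 (1990).
10. M. Aizenman, R. L. Greenblatt and J. L. Lebowitz, "Proof of rounding by quenched disorder of first order transitions in low-dimensional quantum systems", arXiv:1104.3515.
11. P. Dario, M. Harel and R. Peled, "Quantitative disorder effects in low-dimensional spin systems", arXiv:2101.01711.
12. H. Araki, "On uniqueness of KMS states of one-dimensional quantum lattice systems", Commun. Math. Phys. 44, 1 (1975).
13. E. B. Roon and J. H. Schenker, "Disordered ground states of ergodic quantum spin systems", arXiv:2603.19475.
14. J. Ding, F. Huang and J. Maia, "Phase transitions in low-dimensional long-range random field Ising models", arXiv:2412.19281.
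15. D. A. Spielman and S.-H. Teng, "Smoothed analysis of algorithms", J. ACM 51, 385 (2004).
16. L. A. Caffarelli and X. Cabré, *Fully Nonlinear Elliptic Equations*, AMS (1995).
17. O. Fawzi and R. Renner, "Quantum conditional mutual information and approximate Markov chains", Commun. Math. Phys. 340, 575 (2015).
18. I. H. Kim, "Markovian marginals", arXiv:1609.08579.
19. F. G. S. L. Brandão and A. W. Harrow, "Product-state approximations to quantum states", Commun. Math. Phys. 342, 47 (2016).
20. O. Bratteli and D. W. Robinson, *Operator Algebras and Quantum Statistical Mechanics 2*, Springer (1997).
21. H.-Y. Huang, R. Kueng and J. Preskill, "Predicting many properties of a quantum system from very few measurements", Nat. Phys. 16, 1050 (2020).
22. B. Derrida, "Random-energy model: an exactly solvable model of disordered systems", Phys. Rev. B 24, 2613 (1981).
23. N. Sourlas, "Spin-glass models as error-correcting codes", Nature 339, 693 (1989).
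24. K. Mulmuley, U. V. Vazirani and V. V. Vazirani, "Matching is as easy as matrix inversion", Combinatorica 7, 105 (1987).
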